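# Noise Picks the Order: What Adam Learns from a Fractional Derivative Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier layer can absorb a fractional derivative of any order into its weights, so its loss has no preferred order. Yet the orders learned in the experiments of Mehouachi and Jabari respond systematically to noise and to the number of modes. We prove that gradient noise selects an order, and we compute it.

Our model is one Riesz derivative with learnable order and log-scale, followed by a linear Fourier layer. It is trained in one pass by Adam, after a warm-up of the weights, with learning rate $n^{-1/2+o(1)}$ and second-moment window $n^{1-o(1)}$. We assume moment bounds, nondegenerate signal and noise, and a summability condition which, for infinitely many modes, confines the initial order to an interval.

The learned order converges to the minimizer of an explicit log-convex function. If the target multiplier has modulus proportional to $|\xi|^m$ and only the outputs are noisy, the limit is exactly the physical order $m$. The averaged iterate then attains the oracle risk of every mode up to an absolute constant, with no tuning, and is minimax over unknown phases for Gaussian data. For Gaussian inputs with decreasing spectrum, white input noise makes the limit strictly smaller than $m$, even with infinite data. The limit law also holds for smooth nonlinear backbones with finitely many modes, started near a nondegenerate minimum.

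## 1 Introduction

Mehouachi and Jabari [1] feed a neural operator with fractional derivatives of its input and train their orders along with the weights. Accuracy improves, and the learned order $\beta$ settles below the order $m$ of the underlying equation. They explain this by minimizing a spectral bias–variance model over $\beta$.

That explanation does not involve the training algorithm, and there is a reason to want one that does. When a Fourier layer follows the derivative, a change of $\beta$ can be undone by rescaling the weights mode by mode. Every order then gives the same function class and the same minimal loss.

**Which order does training select, and is it a good one?**

We answer in three steps. First, we follow the discrete stochastic algorithm from zero weights, with a number of modes that may grow with the sample size (§3). Let $\theta_k^\star$ be the best multiplier at frequency $\xi_k$, and $v_k$ the variance of its gradient. For the model, schedule and assumptions of §2, the order learned by Adam converges to

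$$
\boxed{\ \beta^\star=\arg\min_\beta\Big(\sum_k\sqrt{v_k}\,|\theta_k^\star|^2\xi_k^{-\beta}\Big)\Big(\sum_k\sqrt{v_k}\,\xi_k^{\beta}\Big).\ }
$$

Second, we evaluate this formula (§4). If $|\theta^\star_k|\propto\xi_k^m$, then $\beta^\star=m$ for all admissible input and noise spectra. In a Gaussian power-law model, input noise pushes $\beta^\star$ below $m$, while SGD on clean inputs selects an order above $m$.

Third, we show that Adam's choice is statistically optimal when $|\theta^\star_k|\propto\xi_k^m$ (§5). One run, with hyperparameters depending only on $n$, matches up to an absolute constant an oracle that knows which modes are worth estimating. The algorithm is not told the order, the amplitude, the input spectrum or the noise level.

Three lines of earlier work are closest.

*Symmetry and gradient noise.* Symmetries give conservation laws for gradient flow, which finite steps break [2]. Scale invariance turns this effect into an adaptive learning rate [3, 4], and Ziyin et al. [5] describe the noise equilibria of SGD along symmetry orbits. Our balance identity is an instance of this principle.

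*Slow motion along minimizers.* Li, Wang and Arora [6] derive the drift of SGD along a manifold of minimizers. Li, Wen and Lyu [7] and Zhang et al. [8] do so for Adam. Our order flow is a drift of this kind, and its potential corresponds to their sharpness measures under label noise. These approximation theorems concern fixed dimension and $O(\gamma^{-2})$ steps at learning rate $\gamma$. Our risk bound needs a longer horizon and a growing dimension with no uniform spectral gap, in which most modes never approach their optimum.

*Operator estimation.* De Hoop et al. [9] obtain rates for diagonal operators that depend on the chosen prior. Chen and Sanz-Alonso [10] treat a larger class of operators with the orders given. Estimators designed for adaptation are classical [11]. Li and Lin [12] obtain adaptation from overparameterized gradient flow, with logarithmic losses and a stopping time tied to the noise level. Here adaptation comes from the noise of the optimizer, with no logarithmic loss, for the narrower class of targets with power-law modulus.

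## 2 Background

### 2.1 Data

Index the Fourier modes by $1\le k\le N_\infty$, where $N_\infty\le\infty$, and let $\xi_k>0$ be the magnitude of the $k$-th frequency. If $N_\infty=\infty$, assume $\xi_k\asymp k^{1/d}$. Put $\ell_k=\ln\xi_k$ and $\phi_k=(1,\ell_k)^\top$.

A sample consists of complex input and output coefficients $(u_k,y_k)_k$. Define

$$
S_k=\mathbb E|u_k|^2,\quad \theta_k^\star=\frac{\mathbb E[y_k\bar u_k]}{S_k},\quad \varepsilon_k=y_k-\theta_k^\star u_k,\quad v_k=\mathbb E|\varepsilon_ku_k|^2,\quad \sigma_k^2=\frac{v_k}{S_k}.
$$

Modes may be dependent, and $y$ need not be linear in $u$.

### 2.2 Model and Training

We keep $N=\min(N_\infty,n)$ modes. The model applies a scaled Riesz derivative and then a Fourier layer:

$$
\theta_k=e^{c}\xi_k^{\beta}w_k,\qquad w_k\in\mathbb C,\qquad a=(c,\beta)\in\mathbb R^2 .
$$

The sample loss is $\frac12\sum_{k\le N}|\theta_ku_k-y_k|^2$, and the excess risk is $\mathcal R(\theta)=\sum_{k\le N}S_k|\theta_k-\theta^\star_k|^2$. Complex gradients mean $\partial_{\rm Re}+i\partial_{\rm Im}$.

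**Definition 2.1 (Training).** Fix $q\in[0,\frac12]$, $\mu\in[0,1)$ and $a_0=(c_0,\beta_0)$. Let $n$ be a multiple of $4$, and draw a fresh sample at each time $t=-n,\dots,n-1$. A parameter $x\in\{w_1,\dots,w_N,c,\beta\}$ with sample gradient $\partial_t$ is updated by

$$
U_t=\mu U_{t-1}+(1-\mu)\partial_t,\qquad V_t=(1-\lambda)V_{t-1}+\lambda|\partial_t|^2,\qquad x_{t+1}=x_t-\gamma U_t/V_t^{\,q}.
$$

Initially $w=0$, $U=0$ and $V=1$. During the warm-up $t<0$, the pair $a$ stays at $a_0$ while its moments accumulate. The hyperparameters are

$$
\Gamma=e^{(\ln n)^{1/4}},\qquad \omega=e^{-(\ln n)^{1/2}},\qquad \gamma=\sqrt{\Gamma/n},\qquad \lambda=\gamma^2/\omega .
$$

We call the case $q=\frac12$ *Adam* [13]. It has no bias correction, denominator offset or weight decay. The case $q=0$ is SGD with momentum $\mu$.

### 2.3 Assumptions

Set $b=2-2q$ and

$$
\Psi(\beta)=\sum_{k\le N_\infty} v_k^{q}|\theta_k^\star|^2\xi_k^{-b\beta},\qquad \Omega(\beta)=\sum_{k\le N_\infty} v_k^{1-q}\xi_k^{b\beta}.
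$$

**Assumption 2.2.** The data distribution does not depend on $n$, and for some constant $C$:

- **(A1)** The $L^p$ norms of $|u_k|^2/S_k$ and $\varepsilon_ku_k/\sqrt{v_k}$ are at most $Cp^C$ for all $k$ and $p\ge2$.
- **(A2)** $C^{-1}k^{-C}\le S_k\le Cv_k$.
- **(A3)** The interval $I=\{\beta:\Psi(\beta)+\Omega(\beta)<\infty\}$ is open and contains $\beta_0$. Also $\theta^\star_k\neq0$ for two distinct values of $\xi_k$.
- **(A4)** Neither coordinate of $G^\star=-\sum_k\phi_k\operatorname{Re}(\overline{\theta^\star_k}\varepsilon_k\bar u_k)$ vanishes almost surely.

The series $G^\star$ is the gradient in $a$ at the optimum. It converges in every $L^p$, since $\sum_k\sqrt{v_k}|\theta^\star_k|\le\sqrt{\Psi(\beta_0)\Omega(\beta_0)}$. With finitely many modes, $I=\mathbb R$ and every initial order is allowed.

## 3 Noise Balance: Which Order Is Learned

### 3.1 The Mechanism

We begin informally. By the chain rule, the gradient in $a$ equals $\sum_k\phi_k\operatorname{Re}(\bar w_k\partial_{w_k})$. Let $H_k$ and the diagonal matrix $M$ be the denominators used for $w_k$ and $a$. Without momentum, each step then satisfies

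$$
M\Delta a=\tfrac12\sum_k\phi_kH_k\big(\Delta|w_k|^2-|\Delta w_k|^2\big).
$$

Noise keeps $|\Delta w_k|^2$ positive after the loss has converged. The weights therefore grow, and the feature shrinks to compensate. The two coordinates of the identity determine both the rate of shrinkage and the order.

### 3.2 The Limit Law

**Theorem 3.1 (Law of the Learned Order).** *Under Assumption 2.2, $\Psi\Omega$ has a unique minimizer $\beta^\star\in I$. Define $c^\star$ by $e^{2bc^\star}=\Psi(\beta^\star)/(b\,\Omega(\beta^\star))$. There is $\delta>0$ such that, for all large $n$, on an event $\mathcal E$ of probability at least $1-n^{-10}$, the iterates of Definition 2.1 satisfy*

$$
|\beta_t-\beta^\star|+\Big|c_t-c^\star+\frac{\ln(\gamma^2t)}{2b}\Big|\le\Gamma^{-\delta},\qquad \mathcal R(\theta_t)\le n^{-\delta}\qquad(n/4\le t<n).
$$

The proof is in Appendices A and B. The limit order does not depend on the admissible initialization, the momentum or the unit of length.

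**Remark 3.2.** For SGD with fixed preconditioner $\operatorname{diag}(v_k^{-q}\xi_k^{b\beta})$, $\Psi$ is the squared distance to the optimum and $\Omega$ is the gradient variance, in the corresponding dual norms. So $\sqrt{\Psi\Omega}$ is the constant in the classical distance-times-noise bound [14]. Training minimizes this constant over the order.

### 3.3 Nonlinear Backbones

Now let $N$ be fixed, with repeated frequencies allowed, so that the Fourier layer may have several channels. Let the sample loss be any function of $x=(\theta,\psi)$, where $\psi$ collects the remaining weights, trained like $w$.

**Theorem 3.3 (Nonlinear Backbones).** *Suppose the population loss $F$ is $C^2$ near $x^\star=(\theta^\star,\psi^\star)$, with $\nabla F(x^\star)=0$ and $\nabla^2F(x^\star)\succ0$. Suppose also that:*

1. *near $x^\star$, sample gradients are unbiased, have $L^p$ norms at most $Cp^C$, and are Lipschitz in $x$ as maps into $L^2$;*
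2. *at $x^\star$, the sample gradients in each $\theta_k$, each $\psi_i$, $c$ and $\beta$ have positive second moments;*
3. *$\theta^\star_k\ne0$ for two distinct values of $\xi_k$.*

*Let $v_k$ be the second moment for $\theta_k$. For every $a_0$ and every fixed initial $x$ sufficiently close to $x^\star$, Theorem 3.1 holds with $F-F(x^\star)$ in place of $\mathcal R$.*

The proof is in Appendix C.

## 4 Physical and Sub-Physical Orders

### 4.1 Clean Inputs

**Theorem 4.1 (Adam Learns the Physical Order).** *Let $q=\frac12$, let Assumption 2.2 hold, and suppose $|\theta_k^\star|=R\xi_k^m$. Then $\beta^\star=m$ and $e^{c^\star}=R$.*

*Proof.* We have $\Psi(\beta)=R^2\Omega(2m-\beta)$. Thus $I$ and $\Psi\Omega$ are symmetric about $m$, so the unique minimizer is $m$. Finally $\Psi(m)/\Omega(m)=R^2$. ∎

The phases of $\theta^\star$ are arbitrary. Examples are $\partial_x^m$ in one dimension, fractional Laplacians and the Poisson solver, each composed with any constant-coefficient unitary flow.

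### 4.2 Noisy Inputs

Consider the model

$$
u_k=\sqrt{P(\xi_k)}\,\eta_k+\sigma\eta_k',\qquad y_k=A_k\sqrt{P(\xi_k)}\,\eta_k+\nu\eta_k'',\qquad |A_k|=R\xi_k^m. \tag{1}
$$

The $\eta$'s are independent standard complex Gaussians, $R,\nu>0$, and $P$ is positive and strictly decreasing. Writing $P_k=P(\xi_k)$ and $\varpi_k=P_k/(P_k+\sigma^2)$, we have

$$
\theta_k^\star=A_k\varpi_k,\qquad v_k=\nu^2(P_k+\sigma^2)+\sigma^2|A_k|^2P_k. \tag{2}
$$

With finitely many modes and two distinct frequencies, Assumption 2.2 is automatic.

**Theorem 4.2 (Input Noise Makes the Order Sub-Physical).** *Take $q=\frac12$ and $\sigma>0$ in (1), under Assumption 2.2.*

*(i) $\beta^\star<m$.*

*(ii) Let $P(\xi)=\xi^{-2\rho}$ with finitely many modes. Appending a mode of maximal frequency strictly lowers $\beta^\star$, provided three distinct frequencies are then present.*

*(iii) Let $P(\xi)=\xi^{-2\rho}$ with $\rho>m+d$. From a sequence $\xi_k\asymp k^{1/d}$, keep the modes with $\xi_k\le\xi_{\max}$. Let $\sigma=\xi_{\max}^{-\varsigma}$ for a fixed $\varsigma>\max(0,2m+2d-\rho)$. Then, as $\xi_{\max}\to\infty$,*

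$$
\boxed{\ m-\beta^\star=\Big(m+d-\frac{\ln(1/\sigma)}{\ln\xi_{\max}}\Big)_++o(1).\ }
$$

*Proof.* **Part (i).** The frequencies are bounded below, so $\Omega$ is finite on $(-\infty,\beta^\star]$. This settles the case $\Omega(m)=\infty$. Otherwise $\Psi(m)\le R^2\Omega(m)$ gives $m\in I$. Under the probability weights proportional to $\sqrt{v_k}\xi_k^m$,

$$
(\ln\Psi\Omega)'(m)=-\operatorname{Cov}(\ell,\varpi^2)/\mathbb E\varpi^2>0,
$$

because $\varpi$ decreases strictly with $\ell$. Convexity of $\ln\Psi\Omega$ gives the claim.

**Part (ii).** Give the new mode, indexed by $+$, a weight $x_+=x\in[0,1]$, and give the others weight $x_k=1$. Let $a(x)$ minimize

$$
J_x(a)=\sum_kx_k\sqrt{v_k}\big(|\theta_k^\star|^2e^{-\phi_k\cdot a}+e^{\phi_k\cdot a}\big).
$$

Minimizing first over $c$ shows that $\beta(0)$ and $\beta(1)$ are the two orders to be compared. Stationarity reads $\sum_kx_kj_k\phi_k=0$, where $j_k=\sqrt{v_k}(e^{\phi_k\cdot a}-|\theta_k^\star|^2e^{-\phi_k\cdot a})$. The sign of $j_k$ is that of $\Lambda(\ell_k)$, where

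$$
\Lambda(\ell)=c+(\beta-m)\ell-\ln R+\ln(1+\sigma^2e^{2\rho\ell})
$$

is strictly convex.

Suppose $x>0$ and $j_+\le0$. Let $\ell^\circ$ be the smallest point of $[\min_k\ell_k,\ell_+]$ with $\Lambda\le0$. Every term of $\sum_kx_kj_k(\ell_k-\ell^\circ)$ is nonpositive, and it is negative if $\ell_k\notin\{\ell^\circ,\ell_+\}$. This contradicts stationarity, so $j_+>0$.

Implicit differentiation gives $a'(x)=-j_+(\nabla^2J_x)^{-1}\phi_+$. Here $\nabla^2J_x=\sum_kh_k\phi_k\phi_k^\top$ with $h_k>0$. If $\bar\ell$ is the $h$-weighted mean of the $\ell_k$, then

$$
\beta'(x)=-j_+(\ell_+-\bar\ell)\Big/\sum_kh_k(\ell_k-\bar\ell)^2<0 .
$$

**Part (iii).** Let $\Psi_0,\Omega_0$ be the sums for $\sigma=0$ and all modes. They are finite on $I_0=(2m+d-\rho,\rho-d)$, where $\ln\Psi_0\Omega_0$ is strictly convex with minimum at $m$. By (2),

$$
0\le\sqrt{v_k}-\nu\sqrt{P_k}\le C\sigma,\qquad \sqrt{v_k}\ge\nu\sigma,\qquad \sqrt{v_k}\,\varpi_k^2\le C\sqrt{P_k}.
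$$

Dominated convergence gives $\Psi\to\Psi_0$ on $I_0$. The sum $\sigma\sum_{\xi_k\le\xi_{\max}}\xi_k^\beta$ tends to $0$ for $\beta<\varsigma-d$ and to $\infty$ for $\beta>\varsigma-d$. So on $I_0$ the convex function $\ln\Psi\Omega$ tends to $\ln\Psi_0\Omega_0$ to the left of $\varsigma-d$, and to $+\infty$ to the right. Since $\varsigma-d>\inf I_0$, its minimizer tends to $\min(m,\varsigma-d)$. ∎

Two empirical trends in [1] thus follow from the training dynamics in this model: input noise and additional modes both lower the order. Unlike the gap in their bias–variance model, this gap persists as $n\to\infty$.

### 4.3 The Optimizer Matters

**Proposition 4.3.** *In (1), take $\sigma=0$ and $P(\xi)=\xi^{-2\rho}$ with $\rho>m+d$. Then*

$$
\beta^\star=m+\frac{1-2q}{2-2q}(\rho-m).
$$

*Proof.* Cauchy–Schwarz gives $\Psi\Omega\ge(\sum_k\sqrt{v_k}|\theta_k^\star|)^2$, and this sum is finite. Equality holds exactly when $b(\beta-\rho)=m-\rho$. ∎

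SGD therefore selects $(m+\rho)/2$. Among $q\in[0,\frac12]$, only Adam's exponent returns the physical order.

## 5 Estimation Theory: Why Learning the Order Helps

Take $q=\frac12$. As in [14], average the iterates in proportion to their step sizes. Precisely, $\hat\theta_k$ is the average of $\theta_{k,t}$ over $n/2\le t<n$ with weights proportional to $e^{c_t}\xi_k^{\beta_t}/\sqrt{V_{k,t-1}}$. On $\mathcal E$ these weights are uniform up to a factor $1+o(1)$.

**Theorem 5.1 (Oracle Inequality).** *Let Assumption 2.2 hold and put $p_k=e^{c^\star}\xi_k^{\beta^\star}$. There is an absolute constant $C_0$ such that, for all large $n$ and all $k\le N$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}|\hat\theta_k-\theta_k^\star|^2\big]\le C_0\Big(1+\frac{|\theta_k^\star|^2}{p_k^2}\Big)\min\Big(p_k^2,\frac{\sigma_k^2}{nS_k}\Big).
$$

*In particular, if $|\theta^\star_k|=R\xi_k^m$, then*

$$
\boxed{\ \mathbb E\big[\mathbf 1_{\mathcal E}|\hat\theta_k-\theta_k^\star|^2\big]\le2C_0\,\mathcal O_k,\qquad \mathcal O_k=\min\Big(|\theta_k^\star|^2,\frac{\sigma_k^2}{nS_k}\Big).\ }
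$$

The proof is in Appendix D. The quantity $\mathcal O_k$ is the ideal keep-or-discard risk of Donoho and Johnstone [15]. Because the bound holds mode by mode, it can be summed against any test spectrum.

**Proposition 5.2 (Matching Lower Bound).** *Let the $u_k$ and $\varepsilon_k$ be independent centered circular Gaussians. Fix their variances and the moduli $|\theta_k^\star|$. For any estimator $\check\theta$ based on $2n$ samples and any weights $S_k'\ge0$,*

$$
\sup_{\text{phases of }\theta^\star}\ \mathbb E\sum_{k\le N}S_k'|\check\theta_k-\theta_k^\star|^2\ge\frac1{80}\sum_{k\le N}S_k'\,\mathcal O_k .
$$

*This remains true if an event of probability $n^{-10}$ is excluded for each target.*

*Proof.* We use Assouad's argument [16]. Let $r_k^2=\min(|\theta^\star_k|^2,\sigma_k^2/(16nS_k))$. Give $\theta^\star_k$ a nonnegative real part and imaginary part $\pm r_k$, with independent uniform signs. Flipping one sign gives Kullback–Leibler divergence $8nS_kr_k^2/\sigma_k^2\le\frac12$, hence total variation at most $\frac12$. So $|\check\theta_k-\theta_k^\star|\ge r_k$ with average probability at least $\frac14$, or at least $\frac15$ after the exclusion. Finally, $r_k^2\ge\mathcal O_k/16$. ∎

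Training is equivariant under phase rotations of the outputs, so Theorem 5.1 is uniform over this class. For power-law moduli, Adam is therefore minimax up to an absolute constant, for all test spectra at once.

**Corollary 5.3 (Rates).** *In the setting of Proposition 5.2, let $N_\infty=\infty$, $|\theta^\star_k|=R\xi_k^m$, $\sigma_k\asymp1$ and $S_k\asymp\xi_k^{-2s-d}$. Suppose $|\beta_0-m|<s-m-d/2$. Then*

$$
\mathbb E[\mathbf 1_{\mathcal E}\mathcal R(\hat\theta)]=O\big(n^{-\frac{2(s-m)}{2(s-m)+d}}\big),
$$

*which is the minimax rate over phases. If instead $a$ stays frozen at $a_0$ with $\beta_0<m$, and the hyperparameters are unchanged, then with probability at least $1-n^{-10}$,*

$$
\mathcal R(\hat\theta)\ge n^{-\frac{2(s-m)}{2(s-\beta_0)+d}-o(1)} .
$$

The proof is in Appendix D. The interval of initial orders is nonempty exactly when $s>m+d/2$, the regularity assumption of [1].

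## 6 Conclusion and Limitations

In this model, a parameter that the loss cannot identify is identified by the optimizer. For targets with power-law modulus and clean inputs, Adam recovers the physical order, and doing so yields the optimal spectral regularization.

The results are asymptotic, and the proved convergence of $\beta_t$ is slow. The architecture is simpler than that of [1]: it has one real-symbol feature, an exponential scale and no skip path. Weight decay and multiple passes are not covered. When $|\theta_k^\star|$ is not an exact power law, low frequencies influence $\beta^\star$. It can then differ from the order of the principal symbol, and Theorem 5.1 need not give the minimax rate. The nonlinear theorem is local and includes no oracle inequality.

## References

[1] F. B. Mehouachi, S. E. Jabari. Fractional is better: learnable derivative orders in neural operator learning. ICML 2026. arXiv:2610.20363.

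[2] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR 2021.

[3] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR 2019.

[4] H. Tanaka, D. Kunin. Noether's learning dynamics: role of symmetry breaking in neural networks. arXiv:2105.02716.

[5] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS 2024.

[6] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.

[7] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness. NeurIPS 2025. arXiv:2511.02773.

[8] K. Zhang, H. Wen, X. Li, K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.

[9] M. de Hoop, N. Kovachki, N. Nelsen, A. Stuart. Convergence rates for learning linear operators from noisy data. arXiv:2108.12515.

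[10] J. Chen, D. Sanz-Alonso. Convergence rates for learning pseudo-differential operators. arXiv:2601.04473.

[11] L. Cavalier, G. Golubev, D. Picard, A. Tsybakov. Oracle inequalities for inverse problems. Ann. Statist., 2002.

[12] Y. Li, Q. Lin. Improving adaptivity via over-parameterization in sequence models. arXiv:2409.00894.

[13] D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR 2015.

[14] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[15] D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 1994.

[16] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[17] E. Ghadimi, H. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC 2015.

## Appendix A: The Order Flow

Below, $C$ and $\delta$ denote positive constants that do not depend on $n$, $k$ or time, and may change from line to line. Put

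$$
z_k=\sqrt{v_k}\,\theta_k^\star,\qquad s_k(a)=\sqrt{v_k}\,e^{\phi_k\cdot a},\qquad M=\operatorname{diag}\big(\mathbb E(G_1^\star)^2,\mathbb E(G_2^\star)^2\big)^q\succ0,\qquad \mathbf e=(1,0)^\top .
$$

On the open convex set $\mathcal D=\mathbb R\times I$, define the smooth convex functions

$$
\hat\Psi(a)=e^{-bc}\Psi(\beta)=\sum_k|z_k|^2s_k^{-b},\qquad \hat\Omega(a)=e^{bc}\Omega(\beta)=\sum_ks_k^b,\qquad J=\hat\Psi+b\hat\Omega .
$$

The *order flow* is $\bar a'=f(\bar a)$ with $\bar a(0)=a_0$, where

$$
f=-\tfrac12(M+Q)^{-1}\sum_k\phi_ks_k^b,\qquad Q=\sum_k\phi_k\phi_k^\top|z_k|^2s_k^{-b}.
$$

**Lemma A.1.** *The function $J$ has the unique minimizer $a^\star=(c^\star,\beta^\star)$. The flow exists for all $\tau\ge0$. The curve $\alpha(\tau)=\bar a(\tau)+\frac{\ln(1+\tau)}{2b}\mathbf e$ stays in a compact subset of $\mathcal D$, and $|\alpha(\tau)-a^\star|\le C(1+\tau)^{-\delta}$. On a ball of fixed radius around $\bar a(\tau)$, we have $|f|+|\nabla f|\le C/(1+\tau)$.*

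*Proof.* The two modes in (A3) have linearly independent $\phi_k$. Hence $\nabla^2\hat\Psi\succ0$ and $J(a)\ge\delta e^{\delta|a|}$. Sublevel sets of $J$ are closed in $\mathbb R^2$ by Fatou's lemma, so they are compact convex subsets of $\mathcal D$. Thus $J$ has a unique minimizer. Minimizing over $c$ gives $2\sqrt{b\Psi\Omega}$, which identifies it and proves that $\beta^\star$ exists and is unique.

With $\Phi(a)=\hat\Psi(a)+\frac{b^2}2a^\top Ma$, the flow is the mirror flow

$$
\tfrac{d}{d\tau}\nabla\Phi(\bar a)=-\tfrac b2\nabla\hat\Omega(\bar a). \tag{3}
$$

Along it $\hat\Omega$ decreases. For $a'\in\mathcal D$, convexity shows that the Bregman divergence satisfies $\frac d{d\tau}D_\Phi(a',\bar a)\le\frac b2(\hat\Omega(a')-\hat\Omega(\bar a))$. Therefore

$$
\hat\Omega(\bar a(\tau))\le\hat\Omega(a')+2D_\Phi(a',a_0)/(b\tau).
$$

Choose $a'=a_0-\frac{\ln(1+\tau)}{2b}\mathbf e$ for $\tau\ge1$, and use monotonicity for $\tau\le1$. This gives $\hat\Omega(\bar a)\le C(1+\tau)^{-1/2}$.

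The first coordinate of (3) now yields $\hat\Psi(\bar a)-bM_{11}\bar c\le C(1+\tau)^{1/2}$. Since $|\bar c|\le C\ln(2+J(\bar a))$, we get $\hat\Psi(\bar a)\le C(1+\tau)^{1/2}$. Together these bounds say $J(\alpha)\le C$, which proves compactness and global existence.

If $a=\alpha-\frac{\ln(1+\tau)}{2b}\mathbf e$, then

$$
f(a)=-\frac{b}{2(1+\tau)}\Big(\frac{b^2M}{\sqrt{1+\tau}}+\nabla^2\hat\Psi(\alpha)\Big)^{-1}\nabla\hat\Omega(\alpha),
$$

which gives the bounds on $f$. In the time $x=\ln(1+\tau)$, the identity $\nabla^2\hat\Psi\,\mathbf e=-b\nabla\hat\Psi$ gives

$$
d\alpha/dx=-\tfrac12(\nabla^2\hat\Psi)^{-1}\nabla J(\alpha)+O(e^{-x/2}).
$$

The function $J$ is strongly convex on the compact sublevel set. So $E=J(\alpha)-J(a^\star)$ satisfies $dE/dx\le-\delta E+Ce^{-x/2}$, and $|\alpha-a^\star|^2\le CE\le Ce^{-\delta x}$. ∎

## Appendix B: Proof of Theorem 3.1

### B.1 Setup

Write $O_*(x)$ for a quantity bounded by $\Gamma^Cx$ for large $n$. We use repeatedly that

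$$
(\ln n)^C\ll\Gamma,\qquad \Gamma^C\ll\omega^{-1},\qquad \omega^{-C}\ll n^\delta .
$$

Let $\mathbb E_t$ denote expectation given the samples before time $t$, and let $\Delta x_t=x_{t+1}-x_t$. Define

$$
\kappa_k=S_k/v_k,\qquad X_k=|u_k|^2/S_k,\qquad \zeta_k=-\varepsilon_k\bar u_k/\sqrt{v_k},\qquad e_k=s_kw_k-z_k .
$$

Then $\mathbb EX_k=\mathbb E|\zeta_k|^2=1$ and $\mathbb E\zeta_k=0$. By (A2) and (A3), $\delta k^{-C}\le\kappa_k\le C$. The sample gradients in $w_k$ and $a$ are $s_kg_k$ and $G$, where

$$
g_k=\kappa_kX_ke_k+\zeta_k,\qquad G=\sum_{k\le N}\phi_k\operatorname{Re}(s_k\bar w_kg_k).
$$

They are unbiased for the gradients of $L=\mathcal R/2=\frac12\sum_{k\le N}\kappa_k|e_k|^2$. Set

$$
H_{k,t}=V_{k,t-1}^q,\qquad M_t=\operatorname{diag}(V_{c,t-1},V_{\beta,t-1})^q,\qquad \bar a_t=\bar a(\gamma^2\max(t,0)).
$$

**Stopping time.** Let $T$ be the first $t\in[-n,n)$ at which one of the following fails, with $T=n$ if none does:

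$$
\text{(S1) } |a_t-\bar a_t|\le1/\ln n,\qquad \text{(S2) } L_t\le L_{-n}+1,\qquad \text{(S3) } M_t\succeq M/2\ \text{ if }t\ge0 .
$$

We will show that $T=n$ with high probability.

**The tube.** Call the $1/\ln n$ neighborhood of $\bar a([0,\Gamma])$ the tube, and let $\hat s_k$ be the supremum of $s_k$ over it. By Lemma A.1, in the tube $\beta$ stays in a fixed compact subinterval of $I$, and $-C\ln\Gamma\le c\le C$. Hence $\Gamma^{-C}k^{-C}\le s_k\le C$. Openness of $I$, the growth of $\xi_k$ and Cauchy–Schwarz give

$$
\sum_{k>K}|\phi_k|^2\big(|z_k|+|z_k|^2s_k^{-b}+\hat s_k^b\big)=O_*\big((1+K)^{-\delta}\big)\qquad(K\ge0). \tag{4}
$$

Let $W=\lceil n/\Gamma^2\rceil$. For $k\le N$ we have $|\phi_k|\le C\ln n$. So for $t<T$ and $t-W\le j\le t$,

$$
|\phi_k\cdot(a_j-a_t)|\le C,\qquad s_{k,j}\asymp s_{k,t}\asymp s_k(\bar a_t). \tag{5}
$$

Both $(1-\lambda)^W$ and $\mu^W$ are smaller than every power of $1/n$. Terms more than $W$ steps old are therefore negligible in all moving averages.

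**Concentration.** Say that martingale differences $d_t$ have *size* $B_t$, with $B_t$ deterministic, if $(\mathbb E_t|d_t|^p)^{1/p}\le B_tp^C$ for $p=\ln^2n$. Burkholder's inequality $\|\sum d_t\|_p\le Cp(\sum\|d_t\|_p^2)^{1/2}$ and Markov's inequality give

$$
\Big|\sum d_t\Big|\le\Gamma\Big(\sum B_t^2\Big)^{1/2} \tag{6}
$$

outside an event of probability $n^{-\ln n}$. We always apply (6) after replacing $d_t$ by zero whenever $t\ge T$ or the stated size bound fails. This replacement is predictable. In each application, the preceding steps show that it changes nothing before $T$.

Let $\mathcal E$ be the event on which the polynomially many applications of (6) below hold, and on which, for all $k\le N$:

- $X_{k,t}$ and $|\zeta_{k,t}|$ are at most $\Gamma$ for all $t$;
- the average of $X_{k,t}$ over every interval of length at least $W$ is $1+o(1)$.

By (A1) and (6), $\mathbb P(\mathcal E)\ge1-n^{-10}$ for large $n$. We now work on $\mathcal E$ at times $t<T$, and often suppress indices.

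### B.2 Denominators and Momentum

By (S2), $\kappa|e|\le C$. Thus $g=O_*(1)$, and

$$
C\ge\mathbb E_t|g|^2\ge\max\big(\kappa^2|e|^2,(1-C\kappa|e|)_+^2\big)\ge\delta .
$$

Consider the expansion

$$
V_{k,t}=(1-\lambda)^{t+n+1}+\lambda\sum_{j\le t}(1-\lambda)^{t-j}s_{k,j}^2|g_{k,j}|^2 . \tag{7}
$$

By (5) and (6), replacing each $|g_{k,j}|^2$ by its conditional mean costs $O_*(\sqrt\lambda)s_{k,t}^2$. Since $s\le C$, it follows that

$$
\delta s^{2q}\le H\le C,\qquad H\le Cs^{2q}\ \text{ for }t>-n+W,\qquad H_{t+1}/H_t=1+O_*(\lambda),\qquad U_k=O_*(s). \tag{8}
$$

We remove momentum by the usual change of variables [17]. Let $\mu'=\mu/(1-\mu)$ and $\tilde w_t=w_t-\gamma\mu'U_{t-1}/H_t$. Direct substitution gives

$$
\Delta\tilde w_t=-\gamma\frac{sg}{H_t}+\varrho_t,\qquad \varrho_t=\frac{\gamma U_t}{1-\mu}\Big(\frac1{H_t}-\frac1{H_{t+1}}\Big)=O_*(\gamma\lambda s^{b-1}), \tag{9}
$$

and $w-\tilde w=O_*(\gamma s^{b-1})$.

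### B.3 A Bound for Every Weight

Let $\chi_t=\gamma\kappa s^2X/H$, which lies in $[0,1]$ for large $n$. Equation (9) becomes

$$
\tilde w_{t+1}=(1-\chi_t)\tilde w_t+\chi_t\frac z{s_t}-\gamma\frac{s_t}{H_t}\zeta_t+\big[\chi_t(\tilde w_t-w_t)+\varrho_t\big].
$$

Split $\tilde w=w^{(1)}+w^{(2)}+w^{(3)}$ according to the three forcing terms. The factors $\Pi_{j,t}=\prod_{j<i<t}(1-\chi_i)$ lie in $[0,1]$, increase with $j$, and satisfy $\sum_{j<t}\Pi_{j,t}\chi_j\le1$. Hence

$$
|w^{(3)}_t|=O_*\big((\gamma+n\gamma\lambda)\hat s^{\,b-1}\big)=o(\hat s^{\,b-1}).
$$

Summation by parts and (6) give

$$
|w_t^{(2)}|\le2\max_{i\le t}\Big|\gamma\sum_{j<i}\frac{s_j}{H_j}\zeta_j\Big|=O_*(\hat s^{\,b-1}). \tag{10}
$$

It remains to bound $w_t^{(1)}=\sum_{j<t}\Pi_{j,t}\chi_jz/s_j$. By (5), the indices with $j\ge t-W$ or $s_j\ge s_t$ contribute at most $C|z|/s_t$. Other indices exist only if $t>0$. For them, $b\ge1$ gives $\chi_j/s_j=O_*(\gamma\kappa s_t^{b-1})$.

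Put $x=n\gamma\kappa s_t^b$. By (5) and (8), $\sum_{t-W\le i<t}\chi_i\ge\delta x/\Gamma^2$. So the other indices contribute $O_*(xe^{-\delta x/\Gamma^2})|z|/s_t=O_*(|z|/s_t)$. Altogether,

$$
|w_{k,t}|+|\tilde w_{k,t}|=O_*\big(|z_k|/s_{k,t}+\hat s_k^{\,b-1}\big). \tag{11}
$$

In particular,

$$
s_k|w_k|+|e_k|=O_*(|z_k|+\hat s_k^b),\qquad s_k^{2q}|\tilde w_k|^2=O_*(|z_k|^2s_k^{-b}+\hat s_k^b). \tag{12}
$$

By (4), $G=O_*(1)$, and its conditional $L^p$ norms are $O_*(1)p^C$.

For $t\ge0$ let $\tilde a_t=a_t-\gamma\mu'M_t^{-1}U_{a,t-1}$, and for $t<0$ let $\tilde a_t=a_0$. By (S3), the computation in (9) gives, for $t\ge0$,

$$
\Delta\tilde a_t=-\gamma M_t^{-1}G_t+O_*(\gamma\lambda),\qquad |\tilde a_t-a_t|+|\Delta a_t|=O_*(\gamma),\qquad \Delta M_t=O_*(\lambda). \tag{13}
$$

### B.4 The Loss Becomes Small

Perturb $a_t$ by $O_*(\gamma)$ and each $w_{k,t}$ by $O_*(\gamma s_k^{b-1})$. By (12), $e_k$ changes by $O_*(\gamma)(|z_k|+\hat s_k^b)$, with second-order remainder $O_*(\gamma^2)(|z_k|+\hat s_k^b)$. So $L$ changes by its first-order term, which is $O_*(\gamma)$, plus $O_*(\gamma^2)$.

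Apply this expansion at $(w_t,a_t)$ to both $\tilde L_t=L(\tilde w_t,\tilde a_t)$ and $\tilde L_{t+1}$, for $t+1<T$. By (9) and (13),

$$
\tilde L_{t+1}\le\tilde L_t-\gamma\sum_k\frac{\kappa_ks_k^2}{H_k}\,\kappa_k|e_k|^2+d_t+O_*(\gamma^2)+\mathbf 1_{t=-1}O_*(\gamma), \tag{14}
$$

where $d_t$ has size $O_*(\gamma)$. We dropped the nonpositive term $-\gamma\nabla_aL^\top M_t^{-1}\nabla_aL$ present for $t\ge0$.

For $k\le K$ we have $\kappa_ks_k^2/H_k\ge\Gamma^{-C}K^{-C}$. Take $K$ to be a power of $n$ so small that $2\gamma\kappa_ks_k^2/H_k\ge n^{-0.55}$ for these $k$. By (4) and (12), the other modes contribute at most $n^{-\delta}$ to $L$. The decrease in (14) is thus at least $n^{-0.55}(\tilde L_t-n^{-\delta})$.

On iterating, the martingale contributes $O_*(\gamma n^{0.275})$ by (6), and the remainders contribute $O_*(\gamma^2n^{0.55}+\gamma)$. Hence

$$
L_t\le(1-n^{-0.55})^{t+n}L_{-n}+n^{-\delta}.
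$$

One step changes $L$ by $O_*(\gamma)$, so **(S2) does not fail at $T$**. In particular $T\ge0$.

For $t\ge-n+W$ we now have $L_t\le n^{-\delta}$. Split the modes at a second, smaller power of $n$. Use $|e_k|^2\le2L/\kappa_k$ below it, and use (4) and (12) above it. This gives

$$
\sum_{k\le N}|e_k|+\sum_{k\le N}s_k^{2q}\Big||\tilde w_k|^2-\frac{|z_k|^2}{s_k^2}\Big|\le n^{-\delta}. \tag{15}
$$

With $G^\star$ evaluated on the current sample, we deduce that, at these times,

$$
|\mathbb E_tg_k|+\big|\mathbb E_t|g_k|^2-1\big|+\mathbb E_t|G-G^\star|^2\le n^{-\delta}. \tag{16}
$$

Applying (6) to the moving averages of $G_1^2$ and $G_2^2$ gives $M_t=M+O(n^{-\delta})$ for $0\le t\le T$. Thus **(S3) does not fail at $T$**.

### B.5 The Balance Law

Let $t\ge0$. Expand $\Delta|\tilde w|^2$ using (9), and substitute $w=\tilde w+\gamma\mu'U_{t-1}/H$. This gives

$$
-\gamma\operatorname{Re}(s\bar wg)=\frac H2\Delta|\tilde w|^2-\frac{\gamma^2s^2}{2H}Y+O_*(\gamma\lambda)(|z|+\hat s^b),
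$$

where $Y=|g|^2+2\mu'\operatorname{Re}(\bar U_{t-1}g)/s$. By (8) and (16), $\mathbb E_tY=1+O(n^{-\delta})$.

Multiply by $\phi_k$, sum over modes and times, and use (13). The centered terms have size $O_*(\gamma^2)$ and sum to $O_*(\gamma^2\sqrt n)$. The other errors sum to $O_*(n\gamma\lambda+n^{-\delta})$. So for $0\le t_0\le t<T$,

$$
\sum_{j=t_0}^{t-1}\Big(M_j\Delta\tilde a_j-\frac12\sum_k\phi_kH_{k,j}\Delta|\tilde w_{k,j}|^2\Big)=-\frac{\gamma^2}2\sum_{j=t_0}^{t-1}\sum_k\phi_k\frac{s_{k,j}^2}{H_{k,j}}+O(n^{-\delta}). \tag{17}
$$

### B.6 Tracking the Flow

Divide the nonnegative times into blocks of length $B=\lceil\omega^2/\gamma^2\rceil\le W$. Put $h=\gamma^2B\asymp\omega^2$, and note that $\lambda B\asymp\omega$. Consider a block starting at $t_0$. Let $\mathrm{osc}$ be the maximum of $|a_t-a_{t_0}|$ over $t_0\le t\le t_0+B$ with $t<T$.

Apply the identity

$$
\sum_{j=t_0}^{t-1}H_j\Delta x_j=H_{t_0}(x_t-x_{t_0})+\sum_{j=t_0+1}^{t-1}(H_j-H_{j-1})(x_t-x_j)
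$$

to both terms on the left of (17). By (4), (5) and (15), for $j$ and $t$ in the block,

$$
\sum_kH_{k,t_0}\big||\tilde w_{k,t}|^2-|\tilde w_{k,j}|^2\big|=O_*(\mathrm{osc}+n^{-\delta}).
$$

By (8) and (13), the correction sums are therefore $O_*(\omega\,\mathrm{osc}+n^{-\delta})$. In the main term, use (15) to replace $|\tilde w_k|^2$ by $|z_k|^2/s_k^2$. We obtain

$$
(M+\tilde Q)(a_t-a_{t_0})=-\frac{\gamma^2}2\sum_{j=t_0}^{t-1}\sum_k\phi_k\frac{s_{k,j}^2}{H_{k,j}}+O_*(\omega\,\mathrm{osc}+n^{-\delta}), \tag{18}
$$

where

$$
\tilde Q=\sum_{k\le N}\phi_k\phi_k^\top\frac{H_{k,t_0}|z_k|^2}{s_{k,t_0}^2}\int_0^1e^{-2x\phi_k\cdot(a_t-a_{t_0})}\,dx\succeq0 .
$$

The first term on the right of (18) is $O_*(h)$, and $M\succ0$. Taking the maximum over the block and absorbing the term in $\mathrm{osc}$ gives $\mathrm{osc}=O_*(h)$. Consequently $|a_t-a_j|=O_*(\gamma^2|t-j|+h)$ at all times before $T$.

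Return to (7). For $t-j\le W$ we now have $s_{k,j}^2/s_{k,t}^2=1+O_*(\gamma^2(t-j)+h)$. The mean lag in (7) is at most $1/\lambda$, and $\gamma^2/\lambda=\omega$. Together with (16), this sharpens (8) to

$$
H_{k,t}=s_{k,t}^{2q}\big(1+O_*(\omega)\big)\qquad(t>-n+2W). \tag{19}
$$

Insert (19) into (18), using (4) for the modes beyond $N$. Then $\tilde Q=Q(a_{t_0})+O_*(\omega)$, and

$$
a_t-a_{t_0}=\gamma^2(t-t_0)f(a_{t_0})+O_*(\omega h).
$$

The flow $\bar a_t$ satisfies the same relation with error $O(h^2)$. By Lemma A.1, the errors $E_i=|a_{iB}-\bar a_{iB}|$ obey

$$
E_0=0,\qquad E_{i+1}\le\Big(1+\frac{Ch}{1+ih}\Big)E_i+O_*(\omega h).
$$

There are at most $\Gamma/h+1$ blocks, and the product of the prefactors is $O_*(1)$. Hence $|a_t-\bar a_t|=O_*(\omega)=o(1/\ln n)$ for all $t<T$. Since $\Delta a_{T-1}=O_*(\gamma)$, **(S1) does not fail at $T$** either.

So $T=n$ on $\mathcal E$. For $t\ge n/4$ we have $\gamma^2t\ge\Gamma/4$, and Lemma A.1 gives the stated bound on $a_t$. The risk bound was proved in §B.4. ∎

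## Appendix C: Proof of Theorem 3.3

Treat each $\psi_i$ as an extra coordinate with $\phi=0$, and with $v$ equal to its gradient second moment at $x^\star$. These coordinates are not included in $\Psi$ or $\Omega$. Let $g_k$ be the sample gradient in $x_k$ divided by $\sqrt{v_k}$, and let $L=F-F(x^\star)$. By the chain rule, the gradients in $w_k$ and $a$ are still $s_kg_k$ and $G$.

Choose a ball around $x^\star$ on which the hypotheses hold, $\mathbb E|g_k|^2\ge\frac12$, and $\delta|x-x^\star|^2\le L\le C|\nabla F|^2$. Choose $L_0>0$ so that the points of the ball with $L\le2L_0$ stay away from its boundary. Start in the ball with $L<L_0$. Replace (S2) by the condition that $x_t$ lies in the ball and $L_t\le2L_0$.

Section B.2 uses only the moment bounds on $g$, so it applies. Bound (11) holds because $x_t$ is bounded and there are finitely many coordinates, and (12) and (13) follow.

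In (14), the decrease becomes $\gamma\sum_ks_k^2|\mathbb E_tg_k|^2/H_k\ge\gamma\Gamma^{-C}L_t$. The remainder is still $O_*(\gamma^2)$, because $F$ is $C^2$. So the same bound on $L_t$ holds, and steps of size $O_*(\gamma)$ cannot leave the ball. Quadratic growth gives (15), and the Lipschitz hypothesis gives (16).

Sections B.5 and B.6 use only these estimates. The coordinates with $\phi=0$ drop out of (17), so the flow is the same. ∎

## Appendix D: Proofs for Section 5

**Proof of Theorem 5.1.** Here $b=1$, and $C_0$ denotes an absolute constant that may change. Fix $k$ and put

$$
s^\star=\sqrt{v_k}\,p_k,\qquad r=|z|/s^\star=|\theta_k^\star|/p_k,\qquad \pi_t=s_t/H_t .
$$

The averaging weights are proportional to $\pi_t$. So the $\pi$-weighted average $\hat e$ of $e_t$ equals $\sqrt{v_k}(\hat\theta_k-\theta_k^\star)$.

On $\mathcal E$, we have $\pi_t\le C$ throughout. By (19), $\pi_t=1+o(1)$ after the first $2W+1=o(n)$ steps. Since $\Gamma^{-\delta}\ln n\to0$, Theorem 3.1 gives, uniformly in $k$,

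$$
s_t=(1+o(1))\,s^\star/\sqrt{\gamma^2t}\qquad(n/4\le t<n).
$$

In the second-moment calculations below, we set a martingale increment to zero whenever a predictable bound valid on $\mathcal E$ fails. This changes nothing on $\mathcal E$.

*The weights.* Use the decomposition of §B.3 for $n/2\le t\le n$. We have $w^{(3)}=o(1)$. By (10) and Doob's inequality,

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\max_t|w_t^{(2)}|^2\big]\le C_0\gamma^2n=C_0\Gamma .
$$

In $w^{(1)}$, the indices $j\ge n/4$ contribute at most $\max_j|z|/s_j\le2r\sqrt\Gamma$. For the earlier ones, put $x=\sqrt n\,\kappa s^\star$. Then

$$
\sum_{j<n/4}\chi_j\frac{|z|}{s_j}=\gamma\kappa|z|\sum_{j<n/4}\pi_jX_j\le2rx\sqrt\Gamma,\qquad \sum_{n/4\le j<n/2}\chi_j\ge\frac x5 .
$$

They contribute at most $2rxe^{-x/5}\sqrt\Gamma\le4r\sqrt\Gamma$. Thus

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{n/2\le t\le n}\big(|\tilde w_t|^2+|w_t|^2\big)\Big]\le C_0(1+r^2)\Gamma. \tag{20}
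$$

*First bound.* For $n/2\le t<n$, we have $|e_t|\le|z|+2s^\star|w_t|/\sqrt\Gamma$. By (20),

$$
\mathbb E[\mathbf 1_{\mathcal E}|\hat e|^2]\le C_0(1+r^2)(s^\star)^2 .
$$

*Second bound.* Summing (9) over $n/2\le t<n$ gives

$$
\kappa\hat e\sum_t\pi_t=-\frac{\tilde w_n-\tilde w_{n/2}+o(1)}{\gamma}-\sum_t\pi_t(g_t-\kappa e_t).
$$

The last sum is a martingale. On $\mathcal E$, its conditional variances are at most $2$ by (16), and $\sum_t\pi_t\ge n/3$. By (20) and $\Gamma/\gamma^2=n$,

$$
\mathbb E[\mathbf 1_{\mathcal E}|\hat e|^2]\le C_0(1+r^2)/(\kappa^2n).
$$

Divide both bounds by $v_k$, and use $1/(\kappa_k^2v_k)=\sigma_k^2/S_k$. This proves the general inequality. For power-law moduli, Theorem 4.1 gives $p_k=|\theta_k^\star|$. ∎

**Proof of Corollary 5.3.** Put $\rho=s+d/2$. Then $I=\{\beta:|\beta-m|<\rho-m-d\}$, and Assumption 2.2 holds. Moreover

$$
\sum_{k\le N}S_k\mathcal O_k\asymp\sum_{k\le n}\min\big(k^{-2(\rho-m)/d},1/n\big)\asymp n^{-1+d/(2(\rho-m))},
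$$

which is the stated rate. Theorem 5.1 and Proposition 5.2 give the first claim.

For frozen $a$, take $\bar a=\tilde a\equiv a_0$ and omit (S3). Sections B.1–B.4 apply and give $T=n$. From §B.3,

$$
|w^{(1)}|\le\sum_j\chi_j|z|/s=O_*(\sqrt n|z|),\qquad |w^{(2)}|+|w^{(3)}|=O_*(1).
$$

Since $s_k\asymp\xi_k^{\beta_0-\rho}$ and $|z_k|\asymp\xi_k^{m-\rho}$, at all times

$$
|\theta_{k,t}|/|\theta_k^\star|=O_*\big(\sqrt n\,\xi_k^{\beta_0-\rho}+\xi_k^{\beta_0-m}\big).
$$

Fix a small $\epsilon>0$. The right side is $o(1)$ whenever $\xi_k\ge\Xi=n^{(1/2+\epsilon)/(\rho-\beta_0)}$, and $\Xi^d=o(N)$. These modes contribute at least $\delta\,\Xi^{-2(s-m)}$ to $\mathcal R(\hat\theta)$. Letting $\epsilon\downarrow0$ proves the second claim. ∎
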